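\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cnorm}[1]{\lVert #1\rVert_{\mathrm{c}}}

\begin{document}

\title{Sharp width bounds for the approximation of maxima\\ and medians by neural networks with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
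The maximum of $d$ numbers is one of the simplest functions that neural networks are asked to compute. It has been open whether one hidden layer of polynomial width can approximate it uniformly on the unit cube to a fixed accuracy. We show that for every fixed accuracy below $1/2$ the required width is $\exp(\Theta(\sqrt d))$. More generally, the $r$-th largest of $d\geq 2r-1$ numbers requires width $\exp(\Theta(\sqrt{rd}))$, so the median requires width $\exp(\Theta(d))$. Two hidden layers need only $O(d)$ neurons. The lower bounds allow arbitrary activation functions and arbitrary real weights, and they hold in mean square for a distribution with a smooth positive density.
\end{abstract}

\tableofcontents

\section{Introduction}

Maxima and other order statistics appear in pooling layers, in sorting, and in dynamic programming, and they are a standard test of what depth contributes to a neural network. Their exact representation is by now well studied. With the ReLU activation $t_+=\max\{t,0\}$, one hidden layer cannot represent the maximum of three numbers \cite{MB}. Two hidden layers can represent the maximum of any number of inputs \cite{BHRSY}, and need at least quadratic width to do so \cite{Safran}.

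Approximation is different, since one hidden layer approximates every continuous function and only the cost is in question. Safran, Reichman, \& Valiant \cite{SRVmax} asked how many neurons it takes to approximate the maximum. They proved that, for every fixed $\ell$, one hidden layer of width $d^\ell$ with exponentially bounded weights has mean square error at least $d^{-O(\ell)}$ under the uniform distribution on $[0,1]^d$. This leaves open whether polynomial width suffices for uniform approximation to a fixed accuracy, and whether larger weights or other activation functions help. To the best of our knowledge, no superpolynomial lower bound at fixed accuracy has been available without a restriction on the weights.

We answer these questions by determining the logarithm of the required width up to a constant factor, for every order statistic and every nontrivial fixed accuracy. The following theorem summarizes the results.

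\begin{theorem}\label{theo:intro}
Let $\varepsilon\in(0,1/2)$, and for $x\in\R^d$ let $\ord_r(x)$ be the $r$-th largest coordinate of $x$. Then there exist $c,C\in(0,\infty)$, depending only on $\varepsilon$, such that for all $d,r\in\N$ with $d\geq C$ and $r\leq(d+1)/2$ the following statements hold.
\begin{enumerate}[(i)]
\item There is a probability measure $\mu$ on $[0,1]^d$, with a smooth density bounded below by $c$, such that for all $s\in\N$ with $s\leq\exp(c\sqrt{rd})$, all $w_1,\ldots,w_s\in\R^d$, and all locally bounded Borel functions $\varphi_1,\ldots,\varphi_s\colon\R\to\R$ we have
\begin{equation}\label{eq:intro}
\int_{[0,1]^d}\Bigl|\ord_r(x)-\sum_{j=1}^s\varphi_j(\ip{w_j}{x})\Bigr|^2\,\mu(\dx x)>\varepsilon^2.
\end{equation}
In particular, the uniform error on $[0,1]^d$ exceeds $\varepsilon$.
\item Some ReLU network with one hidden layer of width at most $\exp(C\sqrt{rd})$ approximates $\ord_r$ uniformly on $[0,1]^d$ with error at most $\varepsilon$.
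\item Some ReLU network with two hidden layers, of widths $d\lceil1/\varepsilon\rceil$ and $2\lceil1/\varepsilon\rceil$, approximates $\ord_r$ uniformly on $[0,1]^d$ with error at most $\varepsilon$.
\end{enumerate}
\end{theorem}

Item (i) is Theorem~\ref{theo:main}, the main result of this article. Items (ii) and (iii) are Proposition~\ref{prop:upper} and Corollary~\ref{cor:two}.

Let us comment on the statement. The function $\varphi_j$ in \eqref{eq:intro} combines the bias, the activation function, and the output weight of the $j$-th neuron. Thus every neuron may have its own activation function, and no parameter has to be bounded. The measure $\mu$ does not depend on the network. The range of $\varepsilon$ is the largest possible, because the constant $1/2$ has error $1/2$. The case $r=1$ is the maximum and the case $r=\lceil d/2\rceil$ is the median. We do not determine how $c$ and $C$ depend on $\varepsilon$. Also, $\mu$ cannot be the uniform distribution, under which every order statistic is nearly constant, so the high accuracy bound of \cite{SRVmax} is not contained in Theorem~\ref{theo:intro}.

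Exponential separations between one and two hidden layers are known for targets built for this purpose. Eldan \& Shamir \cite{ES} allow arbitrary weights, but use an oscillating target, a distribution with unbounded support, and a growth condition on the activation function. Daniely \cite{Daniely} works on a compact domain and assumes exponentially bounded weights. Under the same assumption, Safran, Reichman, \& Valiant \cite{SRVsep} obtain a separation at constant accuracy for an $O(1)$-Lipschitz target on the Euclidean unit ball. Theorem~\ref{theo:intro} gives an exponential separation at constant accuracy on the unit cube with no such assumption. Its target, the median, is monotone, symmetric, and $1$-Lipschitz for the maximum norm.

The exponent $\sqrt{rd}$ is familiar from communication complexity. For $a,b\in\{0,1\}^d$ the number $\ord_r((a+b)/2)$ tells whether $a$ and $b$ have at least $r$ common ones, and Razborov \cite{Razborov} proved lower bounds of order $\sqrt{rd}$ for this problem. For ReLU networks with moderate weights and $\varepsilon<1/4$, a lower bound in the uniform norm can be derived from his work. Communication arguments for networks with bounded weights also appear in \cite{MCPZ}.

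The obstacle to removing the weight bound is cancellation. Neurons with nearly parallel weight vectors can be enormous while their sum is bounded, so they cannot be approximated one at a time. Our main new tool, Proposition~\ref{prop:rank}, overcomes this. It shows that after a slight smoothing, every sum of $s$ ridge functions is close, on sums of vectors, to a tensor of rank polynomial in $s$ and $d$. The error depends only on the $L^1$-norm of the whole sum on the cube. To reach every $\varepsilon<1/2$ we then prove a version of Razborov's polynomial approximation for sums of $k$ vectors instead of two.

We close the introduction with an outline. Section~\ref{sec:basics} fixes notation and collects two known tools. Section~\ref{sec:rank} proves the rank bound. Section~\ref{sec:tensor} shows that certain averages of low rank tensors are close to polynomials of low degree. Section~\ref{sec:upper} constructs the approximating networks. Section~\ref{sec:overall} combines these results.

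\section{Basics on ridge functions and polynomials}\label{sec:basics}

This section contains no new results. Lemma~\ref{lem:noise} is the classical construction of a bump function by repeated convolution (cf.\ H\"ormander \cite[Theorem 1.3.5]{Hormander}). Theorem~\ref{theo:NW} is the special case of Nayak \& Wu \cite[Theorem 1.1]{NW} for two adjacent Hamming weights, and it extends a theorem of Paturi \cite{Paturi}. Corollary~\ref{cor:dual} is its dual form. We write $[n]=\{1,\ldots,n\}$ and $\N_0=\N\cup\{0\}$.

\subsection{Ridge sums and multilinear rank}

\begin{definition}[Ridge sums]\label{def:ridge}
For $d,s\in\N$ let $\cR_{d,s}$ be the set of all functions
\[
\R^d\ni x\mapsto\sum_{j=1}^s\varphi_j(\ip{w_j}{x}),
\]
where $w_1,\ldots,w_s\in\R^d$ and $\varphi_1,\ldots,\varphi_s\colon\R\to\R$ are locally bounded Borel functions.
\end{definition}

By changing the $\varphi_j$ we may always assume that $\norm{w_j}_2=1$ for all $j$.

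\begin{definition}[Multilinear rank]\label{def:rank}
Let $A$ be a finite set and $k\in\N$. A function $G\colon A^k\to\R$ has multilinear rank at most $R$ if there are spaces $V_1,\ldots,V_k$ of real functions on $A$, each of dimension at most $R$, such that $G$ is a linear combination of functions $(\omega_1,\ldots,\omega_k)\mapsto\prod_{i=1}^k u_i(\omega_i)$ with $u_i\in V_i$.
\end{definition}

\subsection{Smoothing by bounded noise}

\begin{lemma}\label{lem:noise}
Let $d\in\N$ and $\sigma\in(0,1/2)$. Then there is a $C^\infty$ probability density $\rho$ on $\R^d$, supported in $[-\sigma,\sigma]^d$, such that every multi-index $\alpha$ of order $n$ satisfies
\[
\sup|\partial^\alpha\rho|\leq\bigl(2(n+1)^2/\sigma\bigr)^{n+d}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By taking products it suffices to treat $d=1$. Let $a_i=\sigma/(2i^2)$, so that $\sum_i a_i<\sigma$. Let $\rho$ be the density of a sum of independent random variables, the $i$-th of which is uniform on $[-a_i,a_i]$. The distributional derivative of the $i$-th uniform density is a measure of total variation $1/a_i$. Differentiating each of the first $n$ convolution factors once, and bounding the next factor by its supremum, gives $\norm{\rho^{(n)}}_{L^\infty}\leq\prod_{i=1}^{n+1}a_i^{-1}\leq(2(n+1)^2/\sigma)^{n+1}$. Since all these derivatives are bounded, $\rho$ is smooth.
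\end{proof}

\begin{definition}[Smoothed functions]\label{def:smooth}
For $d\in\N$ and $\sigma\in(0,1/2)$ fix a random vector $U$ with the density from Lemma~\ref{lem:noise}. For a locally bounded Borel function $f\colon\R^d\to\R$ let $f^\sigma(x)=\E[f(x+U)]$.
\end{definition}

\subsection{Polynomials that are bounded at the integers}

\begin{theorem}[Nayak \& Wu]\label{theo:NW}
For every $\eta_0\in(0,1/2)$ there is $c\in(0,\infty)$ with the following property. Let $J,t\in\N$ satisfy $t\leq J/2$, and let $P$ be a real polynomial with $P(\{0,\ldots,J\})\subseteq[0,1]$, $P(t-1)\leq\eta_0$, and $P(t)\geq1-\eta_0$. Then $\deg P>c\sqrt{tJ}$.
\end{theorem}

\begin{cor}\label{cor:dual}
For every $\eta\in(0,1)$ there is $c\in(0,\infty)$ with the following property. For all $J,t\in\N$ with $t\leq J/2$ there is a probability vector $(\lambda_0,\ldots,\lambda_J)$ such that every real polynomial $P$ of degree at most $c\sqrt{tJ}$ satisfies
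\[
|P(t)-P(t-1)|\leq\eta\sum_{j=0}^J\lambda_j|P(j)|.
\]
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:dual}]
Take $c$ from Theorem~\ref{theo:NW} with $\eta_0=\frac12-\frac\eta8$. Suppose that $\deg P\leq c\sqrt{tJ}$, that $\max_{0\leq j\leq J}|P(j)|\leq1$, and that $|P(t)-P(t-1)|>\eta$. Then for a suitable sign the polynomial
\[
\frac12\pm\frac14\Bigl(P-\frac{P(t)+P(t-1)}2\Bigr)
\]
contradicts Theorem~\ref{theo:NW}. Hence the functional $y\mapsto y_t-y_{t-1}$ has norm at most $\eta$ on the subspace of $(\R^{J+1},\norm{\cdot}_\infty)$ formed by the value vectors of polynomials of degree at most $c\sqrt{tJ}$. By the Hahn--Banach theorem it agrees on this subspace with $y\mapsto\sum_j b_jy_j$ for some $b$ with $\norm b_1\leq\eta$. Any probability vector with $\lambda_j\geq|b_j|/\eta$ for all $j$ has the required property.
\end{proof}

\section{Analysis of the rank of ridge sums}\label{sec:rank}

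The goal of this section is Proposition~\ref{prop:rank}. On a Euclidean ball one can replace ridge functions by ridge polynomials through orthogonal expansions (cf.\ Petrushev \cite{Petrushev} and Maiorov \cite{Maiorov}). That method needs control of the function on the whole ball, whereas we control it only on the cube and need points far outside the inscribed ball.

We use differential operators instead. It is classical that they can isolate one term of a ridge sum (cf.\ Diaconis \& Shahshahani \cite{DS} and Buhmann \& Pinkus \cite{BP}), but the resulting bounds blow up when two directions approach each other. We therefore isolate whole clusters of nearby directions. Lemma~\ref{lem:interp} provides an operator whose size does not depend on the angles inside a cluster. It controls the Taylor remainder of the cluster, and this is all we need, because the size of the Taylor coefficients does not affect the rank.

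\subsection{Polynomials that isolate a cluster of directions}

For a real polynomial $P$ in $d$ variables let $\cnorm P$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:interp}
Let $d,s,N\in\N$ satisfy $N\geq\max\{d,s,10\}$, and put $m=N^3$ and $\delta=N^{-20}$. Let $w_1,\ldots,w_s\in\R^d$ be unit vectors, let $I\subseteq[s]$ be nonempty, and let $v\in[-1,1]^d$. Assume that $|\ip{w_i}{v}|\leq N^{-18}$ for all $i\in I$, and that
\[
\min\{\norm{w_i-w_j}_2,\norm{w_i+w_j}_2\}\geq\delta\qquad\text{for all }i\in I,\ j\in[s]\setminus I.
\]
Then there is a homogeneous polynomial $P$ of degree $2m$ (possibly zero) with $\cnorm P\leq N^{-28m}$ and
\begin{equation}\label{eq:interp}
P(w_j)=\begin{cases}\ip{w_j}{v}^{2m}&\text{if }j\in I,\\ 0&\text{if }j\in[s]\setminus I.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
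We first separate $I$ from its complement. Define
\[
H_i(w)=\prod_{j\in[s]\setminus I}\frac{1-\ip{w_j}{w}^2}{1-\ip{w_j}{w_i}^2}\quad(i\in I),
\qquad H=1-\prod_{i\in I}(1-H_i).
\]
The two numbers $\norm{w_i\pm w_j}_2^2$ have sum $4$, so every denominator satisfies
\[
1-\ip{w_j}{w_i}^2=\tfrac14\norm{w_i-w_j}_2^2\,\norm{w_i+w_j}_2^2\geq\delta^2/2.
\]
Each factor of $H_i$ therefore has norm at most $2(1+d)\delta^{-2}\leq N^{42}$, and
\begin{equation}\label{eq:H}
\cnorm H\leq1+\bigl(1+N^{42(N-1)}\bigr)^N\leq N^{42N^2}\leq N^{5m}.
\end{equation}
We have $H_i(w_i)=1$ for $i\in I$ and $H_i(w_j)=0$ for $j\notin I$. Thus $H(w_j)=1$ for $j\in I$ and $H(w_j)=0$ for $j\notin I$.

Next we interpolate the required values on $I$. Let $u_1,\ldots,u_{|I|}\in[0,N^{-36}]$ be the numbers $\ip{w_i}{v}^2$, $i\in I$. Let $h_e$ denote the complete homogeneous symmetric polynomial of degree $e$, and define
\[
Y(w)=\sum_{i=0}^{|I|-1}h_{m-i}(u_1,\ldots,u_{i+1})\prod_{l=1}^{i}\bigl(\ip{w}{v}^2-u_l\bigr).
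\]
The coefficients are the divided differences of $u\mapsto u^m$. Newton's interpolation formula, which remains valid for repeated nodes, gives $Y(w_j)=\ip{w_j}{v}^{2m}$ for $j\in I$. The polynomial $h_{m-i}$ in $i+1$ variables has $\binom mi$ monomials, and each factor in the product has norm at most $d^2+1\leq N^3$. Hence
\begin{equation}\label{eq:Y}
\cnorm Y\leq2^mN^{-36(m-N)}N^{3N}\leq N^{-34m}.
\end{equation}

Every monomial of $HY$ has even degree, and this degree is at most $2N^2+2N\leq2m$. We obtain $P$ by multiplying each monomial of degree $2i$ by $\norm w_2^{2(m-i)}$. This leaves the values at unit vectors unchanged, so \eqref{eq:interp} holds. It increases the norm by a factor of at most $d^m\leq N^m$, so \eqref{eq:H} and \eqref{eq:Y} give $\cnorm P\leq N^{-28m}$.
\end{proof}

\subsection{Low rank approximations of smoothed ridge sums}

\begin{prop}\label{prop:rank}
Let $d,s,k,N\in\N$ and $\sigma\in(0,1/2)$ satisfy $N\geq\max\{d,s,k,1/\sigma,10\}$, and let $f\in\cR_{d,s}$. Let $A$ be a finite set and let $a\colon A\to[0,1]^d$ be a map such that
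\[
X(\omega)=a(\omega_1)+\cdots+a(\omega_k)\in[\sigma,1-\sigma]^d\qquad\text{for all }\omega\in A^k.
\]
Then there is a function $G\colon A^k\to\R$ of multilinear rank at most $N^{26}$ with
\[
\max_{\omega\in A^k}|f^\sigma(X(\omega))-G(\omega)|\leq2^{-N}\int_{[0,1]^d}|f(x)|\,\dx x.
\]
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:rank}]
In this proof we write $m=N^3$, $\delta=N^{-20}$, $Q=[\sigma,1-\sigma]^d$, and $B=\int_{[0,1]^d}|f|$. Let $f=\sum_j\varphi_j(\ip{w_j}{\cdot})$ with unit vectors $w_j$. Then
\[
f^\sigma(x)=\sum_{j=1}^s\psi_j(\ip{w_j}{x}),\qquad\text{where }\psi_j(t)=\E[\varphi_j(t+\ip{w_j}{U})].
\]
Each summand is a convolution with a smooth compactly supported density, so each $\psi_j$ is smooth. For $x\in Q$ we have $x+U\in[0,1]^d$. Lemma~\ref{lem:noise} therefore shows for all $x\in Q$ and all $\alpha$ of order $2m$ that
\begin{equation}\label{eq:deriv}
|\partial^\alpha f^\sigma(x)|\leq B\bigl(2(2m+1)^2N\bigr)^{2m+d}\leq B(N^9)^{3m}=BN^{27m}.
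\end{equation}

Join $i,j\in[s]$ by an edge if $\min\{\norm{w_i-w_j}_2,\norm{w_i+w_j}_2\}<\delta$, and call the connected components of this graph clusters. For every cluster $I$ let $w_I$ be one of the vectors $w_j$, $j\in I$, and let $g_I=\sum_{j\in I}\psi_j(\ip{w_j}{\cdot})$. Each $w_j$ with $j\in I$ has distance at most $N\delta$ from $w_I$ or from $-w_I$.

Fix a cluster $I$ and points $x,y\in Q$ with $|\ip{w_I}{x-y}|\leq N\delta$, and put $v=x-y$. For $j\in I$ we have
\[
|\ip{w_j}{v}|\leq N\delta+N\delta\sqrt d\leq N^{-18}.
\]
Lemma~\ref{lem:interp} thus provides a polynomial $P$ for $I$ and $v$. Since $P$ is homogeneous of degree $2m$, equation \eqref{eq:interp} gives
\[
P(\partial)f^\sigma=\sum_{j=1}^sP(w_j)\,\psi_j^{(2m)}(\ip{w_j}{\cdot})=\ip{v}{\nabla}^{2m}g_I.
\]
By \eqref{eq:deriv}, the left-hand side is bounded on $Q$ by $\cnorm P\,BN^{27m}\leq BN^{-m}$. Let
\[
T_{I,y}(x)=\sum_{j\in I}\sum_{e=0}^{2m-1}\frac{\psi_j^{(e)}(\ip{w_j}{y})}{e!}\,\ip{w_j}{x-y}^e
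\]
be the Taylor polynomial of $g_I$ at $y$. Taylor's theorem on the segment from $y$ to $x$, which lies in $Q$, yields
\begin{equation}\label{eq:taylor}
|g_I(x)-T_{I,y}(x)|\leq BN^{-m}.
\end{equation}

We now choose the base points. For $u\in A$ let $b_I(u)=\lfloor\ip{w_I}{a(u)}/\delta\rfloor$. Partition $A^k$ according to the value of $(b_I(\omega_1),\ldots,b_I(\omega_k))$, and pick one representative from each class. For $\omega\in A^k$ let $y_I(\omega)\in Q$ be the value of $X$ at the representative of $\omega$. Then $|\ip{w_I}{X(\omega)-y_I(\omega)}|\leq k\delta\leq N\delta$. Define
\[
G(\omega)=\sum_IT_{I,y_I(\omega)}(X(\omega)).
\]
There are at most $N$ clusters, so \eqref{eq:taylor} gives $|f^\sigma(X(\omega))-G(\omega)|\leq BN^{1-m}\leq2^{-N}B$.

It remains to bound the rank. Let $V$ be the span of the functions
\[
A\ni u\mapsto\mathbf 1_{\{b_I(u)=b\}}\,\ip{w_j}{a(u)}^e,
\]
where $j\in[s]$, $I$ is the cluster of $j$, $b\in b_I(A)$, and $0\leq e<2m$. Since $|b_I(A)|\leq2\sqrt d/\delta+2\leq N^{21}$, we have $\dim V\leq N\cdot N^{21}\cdot2N^3\leq N^{26}$. The indicator of a class is a product of $k$ indicators $\mathbf 1_{\{b_I(\omega_i)=b_i\}}$, and $y_I$ is constant on the class. Expanding the powers of $\sum_i\ip{w_j}{a(\omega_i)}-\ip{w_j}{y_I(\omega)}$ therefore writes $G$ as a linear combination of products of $k$ functions from $V$. This proves Proposition~\ref{prop:rank}.
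\end{proof}

\section{Analysis of averages of low rank tensors}\label{sec:tensor}

In this section we consider random Boolean matrices with $k$ rows in which exactly $j$ columns consist of ones and every other column contains at most one nonzero entry. Inputs of this shape come from the multiparty disjointness problem of Alon, Matias, \& Szegedy \cite{AMS}. Proposition~\ref{prop:poly} shows that the average of a low rank function of the rows is close to a polynomial of low degree in $j$. For two rows and slightly different distributions, this idea is due to Razborov \cite{Razborov}, who uses the eigenvalues of the Johnson scheme. For $k$ rows we use the elementary inequality in Lemma~\ref{lem:product} instead.

\subsection{Random Boolean matrices}

\begin{definition}[Matrix distributions]\label{def:dist}
Let $k\geq2$ and $n\geq1$ be integers, and put
\[
p=\frac1{k\,2^{k+5}},\qquad J=\lfloor p^{k+1}n\rfloor.
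\]
We regard $\omega\in\Omega=(\{0,1\}^n)^k$ as a matrix with rows $\omega_1,\ldots,\omega_k$. Let $\pi$ be the law on $\Omega$ under which all entries are independent and equal $1$ with probability $p$.

We define three laws for a column. Let $\nu_0$ and $\nu_1$ be the point masses at $(0,\ldots,0)$ and $(1,\ldots,1)$. Let $\nu_*$ give mass $p$ to each of the $k$ standard basis vectors and mass $1-kp$ to $(0,\ldots,0)$.

For $j\in\{0,\ldots,J\}$ let $\pi_j$ be the following law on $\Omega$. Choose a word $\tau\in\{*,0,1\}^n$ uniformly among those with exactly $j$ letters $1$ and $j/p-j$ letters $0$. Then draw the columns independently, the $l$-th from $\nu_{\tau_l}$.
\end{definition}

The letters $0$ compensate for the letters $1$, so that every entry has mean $p$ under every $\pi_j$. We write $\chi(t)=(t-p)/\sqrt{p(1-p)}$.

\begin{lemma}\label{lem:product}
In the setting of Definition~\ref{def:dist}, let $z\in[0,p^k]$, let $\theta_0,\theta_1\in\mathbb C$ have modulus one, and let
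\begin{equation}\label{eq:nu}
\nu=(1-z)\nu_*+z(1-p)\theta_0\nu_0+zp\,\theta_1\nu_1.
\end{equation}
For $S\subseteq[k]$ let $c_S=\int\prod_{i\in S}\chi(t_i)\,\nu(\dx t)$. Put $\gamma_\varnothing=|c_\varnothing|$ and $\gamma_S=2|c_S|$ for $S\neq\varnothing$. Then all nonnegative functions $b_1,\ldots,b_k$ on the subsets of $[n]$ satisfy
\begin{equation}\label{eq:product}
\sum_{S_1,\ldots,S_n\subseteq[k]}\ \prod_{l=1}^n\gamma_{S_l}\prod_{i=1}^kb_i(\{l\colon i\in S_l\})\leq\prod_{i=1}^k\Bigl(\sum_{T\subseteq[n]}b_i(T)^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $y=\sqrt{p(1-p)}\,|\theta_1-\theta_0|$. Then $|(1-p)\theta_0+p\theta_1|^2=1-y^2$, and every coordinate has mean $p$ under $\nu_*$. Hence
\begin{equation}\label{eq:small}
\gamma_\varnothing\leq1-zy^2/2\qquad\text{and}\qquad\gamma_{\{i\}}=2zy\quad(i\in[k]).
\end{equation}
Under $\nu_*$ at most one coordinate is nonzero, so $\int\prod_{i\in S}(t_i-p)\,\nu_*(\dx t)=(1-|S|)(-p)^{|S|}$. Moreover, $|\chi|\leq p^{-1/2}$ on $\{0,1\}$. For $|S|\geq2$ this gives
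\[
|c_S|\leq k\Bigl(\frac p{1-p}\Bigr)^{|S|/2}+zp^{-k/2}\leq2kp+p,
\]
and therefore
\begin{equation}\label{eq:large}
\sum_{|S|\geq2}\gamma_S\leq2^{k+1}\cdot3kp=\frac3{16}.
\end{equation}

We claim that all $\alpha_1,\beta_1,\ldots,\alpha_k,\beta_k\geq0$ satisfy
\begin{equation}\label{eq:onestep}
\sum_{S\subseteq[k]}\gamma_S\prod_{i\in S}\beta_i\prod_{i\notin S}\alpha_i\leq\prod_{i=1}^k(\alpha_i^2+\beta_i^2)^{1/2}.
\end{equation}
By homogeneity we may assume that $\alpha_i^2+\beta_i^2=1$ for all $i$. Let $\beta=\max_i\beta_i$. By \eqref{eq:small}, the term $S=\varnothing$ is at most
\[
(1-zy^2/2)(1-\beta^2/2)\leq1-zy^2/4-\beta^2/4.
\]
The terms with $|S|=1$ contribute at most
\[
2kzy\beta\leq zy^2/4+4k^2z\beta^2\leq zy^2/4+\beta^2/16.
\]
By \eqref{eq:large}, the remaining terms contribute at most $3\beta^2/16$. The three bounds add up to $1$, which proves \eqref{eq:onestep}.

We prove \eqref{eq:product} by induction on $n$, starting from $n=0$, where it is an equality. For $n\geq1$ let $\alpha_i^2$ and $\beta_i^2$ be the sums of $b_i(T)^2$ over the sets $T$ with $n\notin T$ and with $n\in T$, respectively. For fixed $S_n=S$, the induction hypothesis bounds the sum over $S_1,\ldots,S_{n-1}$ by $\gamma_S\prod_{i\in S}\beta_i\prod_{i\notin S}\alpha_i$. Summing over $S$ and applying \eqref{eq:onestep} gives \eqref{eq:product}.
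\end{proof}

\subsection{Polynomial approximations of the averages}

\begin{prop}\label{prop:poly}
In the setting of Definition~\ref{def:dist}, let $G\colon\Omega\to\R$ have multilinear rank at most $R$ as a function of the $k$ rows, and let $D\in\N_0$. Then there is a real polynomial $P$ of degree at most $D$ such that all $j\in\{0,\ldots,J\}$ satisfy
\[
\Bigl|\int G\,\dx\pi_j-P(j)\Bigr|\leq(n+1)^3R^{k/2}\,2^{-D}\norm G_{L^2(\pi)}.
\]
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:poly}]
For $\mathbf S=(S_1,\ldots,S_n)$ with $S_l\subseteq[k]$ let
\[
\chi_{\mathbf S}(\omega)=\prod_{l=1}^n\prod_{i\in S_l}\chi(\omega_{i,l}),
\]
and let $|\mathbf S|$ be the number of nonempty $S_l$. The functions $\chi_{\mathbf S}$ form an orthonormal basis of $L^2(\pi)$. For $F\colon\Omega\to\R$ let $F^>$ be the part of the expansion of $F$ with $|\mathbf S|>D$.

First consider $G-G^>$. It is a sum of functions that each depend on at most $D$ columns. Fix $e\leq\min\{D,n\}$ columns and a pattern of letters on them, with $e_*$, $e_0$, and $e_1$ letters of the three kinds. Under $\pi_j$ this pattern has probability
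\[
\frac{(n-j/p)_{e_*}\,(j/p-j)_{e_0}\,(j)_{e_1}}{(n)_e},
\]
where $(x)_e=x(x-1)\cdots(x-e+1)$. This is a polynomial in $j$ of degree at most $e$. Given the pattern, the law of these columns does not depend on $j$. Hence there is a polynomial $P$ of degree at most $D$ with $P(j)=\int(G-G^>)\,\dx\pi_j$ for all $j\in\{0,\ldots,J\}$.

To estimate $G^>$, let $\nu$ be as in \eqref{eq:nu} and let $\nu^{\otimes n}$ be the product measure over the columns. Then
\[
\Bigl|\int\chi_{\mathbf S}\,\dx\nu^{\otimes n}\Bigr|=\prod_{l=1}^n|c_{S_l}|=2^{-|\mathbf S|}\prod_{l=1}^n\gamma_{S_l}.
\]
Suppose that $F(\omega)=\prod_iu_i(\omega_i)$, where each $u_i$ has $L^2$-norm one for the law of a row under $\pi$. Write $u_i(x)=\sum_{T\subseteq[n]}\hat u_i(T)\prod_{l\in T}\chi(x_l)$. The coefficient of $\chi_{\mathbf S}$ in $F$ is $\prod_i\hat u_i(\{l\colon i\in S_l\})$. Lemma~\ref{lem:product}, applied with $b_i=|\hat u_i|$, shows that $|\int F^>\,\dx\nu^{\otimes n}|\leq2^{-D}$.

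Choose orthonormal bases of the spaces $V_i$ in Definition~\ref{def:rank}. This writes $G$ as a combination of at most $R^k$ orthonormal functions $F$ of the above form. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:high}
\Bigl|\int G^>\,\dx\nu^{\otimes n}\Bigr|\leq R^{k/2}\,2^{-D}\norm G_{L^2(\pi)}.
\end{equation}

Now fix $j\in\{0,\ldots,J\}$ and take $z=j/(pn)\leq p^k$. The integral in \eqref{eq:high} is a polynomial in $\theta_0$ and $\theta_1$, and the bound holds whenever $|\theta_0|=|\theta_1|=1$. So each of its coefficients obeys the same bound. The coefficient of $\theta_0^{j/p-j}\theta_1^j$ is $q\int G^>\,\dx\pi_j$. Here $q$ is the probability that $n$ independent letters, equal to $*$, $0$, $1$ with probabilities $1-z$, $z(1-p)$, $zp$, have the counts $n-j/p$, $j/p-j$, $j$. These counts are exactly the expected ones, so the method of types gives $q\geq(n+1)^{-3}$ (cf.\ \cite[Theorem 11.1.4]{CT}). Dividing by $q$ proves Proposition~\ref{prop:poly}.
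\end{proof}

\section{Network constructions for order statistics}\label{sec:upper}

This section proves the two upper bounds by standard methods. Lemma~\ref{lem:levels} approximates an order statistic by counting the coordinates above finitely many levels, which gives a network with two hidden layers. In Proposition~\ref{prop:upper} we replace the outer layer by a polynomial of degree $O(\sqrt{rd})$, as in Paturi's approximation of symmetric Boolean functions \cite{Paturi}. We then bound a Fourier norm of the result and sample from its Fourier series, following Barron \cite{Barron}. Bounding a norm, rather than counting monomials, avoids a factor $\log d$ in the exponent (cf.\ Sherstov \cite{Sherstov} for such norm bounds on the Boolean cube).

\subsection{Networks with two hidden layers}

\begin{lemma}\label{lem:levels}
Let $d,M\in\N$ and $r\in[d]$, and let $h(y)=(y-r+1)_+-(y-r)_+$. For $l\in[M]$ let $\kappa_l\colon[0,1]\to[0,1]$ equal $0$ on $[0,(l-1)/M]$ and $1$ on $[l/M,1]$. Then all $x\in[0,1]^d$ satisfy
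\[
\Bigl|\ord_r(x)-\frac1M\sum_{l=1}^Mh\Bigl(\sum_{i=1}^d\kappa_l(x_i)\Bigr)\Bigr|\leq\frac1M.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Choose $l_0\in[M]$ with $\ord_r(x)\in[(l_0-1)/M,l_0/M]$. For $l<l_0$ the inner sum is at least $r$, so $h$ takes the value $1$. For $l>l_0$ the inner sum is at most $r-1$, so $h$ takes the value $0$. Since $0\leq h\leq1$, the average over $l$ also lies in $[(l_0-1)/M,l_0/M]$.
\end{proof}

\begin{cor}\label{cor:two}
Let $d,M\in\N$ and $r\in[d]$. Then some ReLU network with two hidden layers, of widths $dM$ and $2M$, approximates $\ord_r$ uniformly on $[0,1]^d$ with error at most $1/M$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
Apply Lemma~\ref{lem:levels} with $\kappa_l(t)=(Mt-l+1)_+-(Mt-l)_+$. On the cube, the inner sums are linear combinations of the $dM$ neurons $(Mx_i-l)_+$ with $0\leq l<M$. Each of the $M$ copies of $h$ takes two further neurons.
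\end{proof}

\subsection{Networks with one hidden layer}

\begin{prop}\label{prop:upper}
For every $\varepsilon\in(0,1/2)$ there is $C\in(0,\infty)$ such that for all $d\in\N$ and $r\in[d]$ some ReLU network with one hidden layer of width at most $\exp(C\sqrt{rd})$ approximates $\ord_r$ uniformly on $[0,1]^d$ with error at most $\varepsilon$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $M=\lceil3/\varepsilon\rceil$ and $D=\lceil6\sqrt{rd}/\varepsilon\rceil$. Choose the $\kappa_l$ in Lemma~\ref{lem:levels} to be smooth, with all derivatives vanishing at $0$ and $1$. Their even $2$-periodic extensions are then smooth.

The function $y(\theta)=d(1-\cos\theta)/2$ satisfies $|y'|=\sqrt{y(d-y)}$, and $h$ is constant on either side of $[r-1,r]$. Hence $h\circ y$ is even, $2\pi$-periodic, and $\sqrt{rd}$-Lipschitz. By Jackson's theorem, some cosine polynomial $\sum_{e=0}^Da_e\cos(e\theta)$ approximates it uniformly within $2\sqrt{rd}/D\leq\varepsilon/3$. This polynomial is bounded by $2$, so $|a_e|\leq4$. Let $T_e$ be the Chebyshev polynomials and put
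\[
u_l(x)=1-\frac2d\sum_{i=1}^d\kappa_l(x_i),\qquad F=\frac1M\sum_{l=1}^M\sum_{e=0}^Da_eT_e(u_l).
\]
Lemma~\ref{lem:levels} gives $|F-\ord_r|\leq2\varepsilon/3$ on $[0,1]^d$.

For $u(x)=\sum_{\xi\in\Z^d}\hat u(\xi)\exp(\mathrm i\pi\ip{\xi}{x})$ let $\norm u_{\mathcal A}=\sum_\xi(1+\norm\xi_1)|\hat u(\xi)|$. This norm is submultiplicative. By the triangle inequality, $\norm{u_l}_{\mathcal A}\leq L$ for some $L\geq1$ that depends only on $M$. The recursion $T_{e+1}(u)=2uT_e(u)-T_{e-1}(u)$ gives $\norm{T_e(u_l)}_{\mathcal A}\leq(3L)^e$. Therefore
\[
\norm F_{\math{}\mathcal A}\leq B,\qquad\text{where }B=4(D+1)(3L)^D.
\]

Let $Z$ be the random function which, with probability $(1+\norm\xi_1)|\hat F(\xi)|/B$, equals
\[
x\mapsto\frac{\cos\bigl(\pi\ip{\xi}{x}+\arg\hat F(\xi)\bigr)}{1+\norm\xi_1},
\]
and which is zero with the remaining probability. Since $F$ is real, $F=B\,\E[Z]$. Every value of $Z$ has the form $\zeta(\ip{w}{\cdot})$, where $\norm w_1\leq1$, $|\zeta|\leq1$, and $\zeta$ is $\pi$-Lipschitz.

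Let $K=\lceil50B/\varepsilon\rceil$, and let $\bar Z$ be the average of $2dK^3$ independent copies of $Z$. By Hoeffding's inequality, the probability that $|\bar Z-\E[Z]|$ exceeds $1/K$ at some point of $\{1/K,\ldots,1\}^d$ is at most $2K^d\exp(-dK)<1$. By the Lipschitz bound, some realization thus satisfies $|\bar Z-\E[Z]|\leq(1+2\pi)/K$ on $[0,1]^d$.

Linear interpolation approximates each $\zeta$ on $[-1,1]$ within $2\pi/K$ by one hidden layer of at most $K+2$ ReLU neurons (cf., e.g., Jentzen \& Riekert \cite[Lemma 4.1]{JR}). Substituting these networks into $B\bar Z$ approximates $F$ within $(1+4\pi)B/K\leq\varepsilon/3$. The resulting width is at most $2dK^3(K+2)$, and this is at most $\exp(C\sqrt{rd})$ for some $C$ that depends only on $\varepsilon$.
\end{proof}

\section{Overall width analysis}\label{sec:overall}

We now combine Propositions~\ref{prop:rank} and~\ref{prop:poly} with Corollary~\ref{cor:dual}. The measure $\mu$ in Theorem~\ref{theo:main} puts almost half of its mass where $\ord_r$ is near $0$ and almost half where it is near $1$. The remaining mass forces every good approximant to have moderate size in three norms. A short ridge sum of moderate size must then have nearly the same mean on the two halves. Corollary~\ref{cor:sharp} states the resulting two-sided bound.

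\subsection{Lower bounds for arbitrary weights and activation functions}

\begin{theorem}\label{theo:main}
For every $\varepsilon\in(0,1/2)$ there are $c,C\in(0,\infty)$ with the following property. For all $d,r\in\N$ with $d\geq C$ and $r\leq(d+1)/2$ there is a probability measure $\mu$ on $[0,1]^d$, with a smooth density bounded below by $c$, such that
\[
\norm{f-\ord_r}_{L^2(\mu)}>\varepsilon\qquad\text{for all }s\leq\exp(c\sqrt{rd})\text{ and all }f\in\cR_{d,s}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix $k\in\N$ with $\frac12-\frac6k>\varepsilon$, and put
\[
\sigma=\frac1k,\qquad B=2\sqrt k,\qquad\eta=\frac1{k(B+1)}.
\]
Let $c_1$ be the constant of Corollary~\ref{cor:dual} for this $\eta$. We use Definition~\ref{def:dist} with $n=\lfloor d/2\rfloor$, and we put
\[
t=\min\{r,\lfloor J/2\rfloor\},\qquad D=\lfloor c_1\sqrt{tJ}\rfloor,\qquad c_2=\frac{p^{k+1}}{12},\qquad c=\min\Bigl\{\frac1k,\frac{c_1c_2}{26k+6}\Bigr\}.
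\]
We assume that $d$ is large in terms of $\varepsilon$, so that in particular $d\geq k$ and $J\geq p^{k+1}d/4\geq2$. Then $t\geq\max\{1,c_2r\}$ and $\sqrt{tJ}\geq c_2\sqrt{rd}$. Let $\lambda$ be the probability vector from Corollary~\ref{cor:dual} for $J$ and $t$.

We first construct $\mu$. Since $n+r-t\leq d$, we can define $a\colon\{0,1\}^n\to[0,1]^d$ by
\[
k\,a(u)_l=\begin{cases}\sigma+(1-2\sigma)u_l&\text{if }l\leq n,\\ 1-\sigma&\text{if }n<l\leq n+r-t,\\ \sigma&\text{if }l>n+r-t.\end{cases}
\]
The map $X(\omega)=a(\omega_1)+\cdots+a(\omega_k)$ sends $\Omega$ into $[\sigma,1-\sigma]^d$. Let $U$ be as in Definition~\ref{def:smooth} and independent of $\omega$. Let $\mu_j$ and $\mu_*$ be the laws of $X(\omega)+U$ when $\omega$ has law $\pi_j$ and $\pi$, respectively, and let $\mu_{\mathrm u}$ be the uniform distribution on $[0,1]^d$. Define
\begin{equation}\label{eq:mu}
\mu=\Bigl(1-\frac3k\Bigr)\frac{\mu_{t-1}+\mu_t}2+\frac1k\Bigl(\mu_{\mathrm u}+\mu_*+\sum_{j=0}^J\lambda_j\mu_j\Bigr).
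\end{equation}
This probability measure on $[0,1]^d$ has a smooth density that is at least $1/k$. Almost surely under $\mu_j$, exactly $j+r-t$ coordinates are at least $1-2/k$, and all other coordinates are at most $3/k$. Consequently,
\begin{equation}\label{eq:gap}
\int\ord_r\,\dx\mu_t-\int\ord_r\,\dx\mu_{t-1}\geq1-\frac5k.
\end{equation}

Suppose now that $s\leq\exp(c\sqrt{rd})$ and that $f\in\cR_{d,s}$ satisfies $\norm{f-\ord_r}_{L^2(\mu)}\leq\varepsilon$. Write
\[
m_j=\int f\,\dx\mu_j=\int f^\sigma\circ X\,\dx\pi_j.
\]
We have $\norm f_{L^2(\mu)}\leq2$. Together with \eqref{eq:mu} and Jensen's inequality, this gives
\begin{equation}\label{eq:three}
\norm f_{L^1(\mu_{\mathrm u})}\leq B,\qquad\norm{f^\sigma\circ X}_{L^2(\pi)}\leq B,\qquad\sum_{j=0}^J\lambda_j|m_j|\leq B.
\end{equation}

Let $N=\max\{s,d\}$. By the first bound in \eqref{eq:three}, Proposition~\ref{prop:rank} provides $G\colon\Omega\to\R$ of multilinear rank at most $N^{26}$ with $|f^\sigma\circ X-G|\leq2^{-N}B$. The second bound then gives $\norm G_{L^2(\pi)}\leq2B$. Since $n+1\leq N$, Proposition~\ref{prop:poly} provides a polynomial $P$ of degree at most $D$ with
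\begin{equation}\label{eq:close}
\max_{0\leq j\leq J}|m_j-P(j)|\leq2^{-N}B+2BN^{13k+3}\,2^{-D}.
\end{equation}
For large $d$ we have $d\leq\exp(c\sqrt d)$, and hence $N\leq\exp(c\sqrt{rd})$. The right-hand side of \eqref{eq:close} is then at most
\[
2^{-d}B+4B\exp\Bigl(-\bigl(\ln2-\tfrac12\bigr)c_1c_2\sqrt{rd}\Bigr).
\]
This is at most $1/k$ once $d$ exceeds a constant that depends only on $\varepsilon$.

Corollary~\ref{cor:dual} and the third bound in \eqref{eq:three} now yield
\[
|m_t-m_{t-1}|\leq\frac2k+\eta\sum_{j=0}^J\lambda_j|P(j)|\leq\frac2k+\eta(B+1)=\frac3k.
\]
Comparing with \eqref{eq:gap}, we obtain $\int|f-\ord_r|\,\dx(\mu_{t-1}+\mu_t)\geq1-8/k$. By \eqref{eq:mu},
\[
\norm{f-\ord_r}_{L^2(\mu)}\geq\norm{f-\ord_r}_{L^1(\mu)}\geq\frac12\Bigl(1-\frac3k\Bigr)\Bigl(1-\frac8k\Bigr)\geq\frac12-\frac6k>\varepsilon.
\]
This contradiction proves Theorem~\ref{theo:main}.
\end{proof}

\subsection{Sharp bounds for the minimal width}

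\begin{cor}\label{cor:sharp}
Let $\varepsilon\in(0,1/2)$. For $d\in\N$ and $r\in[d]$ let $s(d,r)$ be the least $s$ such that some $f\in\cR_{d,s}$ satisfies $\sup_{[0,1]^d}|f-\ord_r|\leq\varepsilon$. Let $s_{\mathrm{ReLU}}(d,r)$ be the corresponding least width, taken to be at least one, of a ReLU network with one hidden layer. Then there are $c,C\in(0,\infty)$ such that all $d\geq C$ and $r\in[d]$ satisfy, with $r'=\min\{r,d+1-r\}$,
\[
\exp\bigl(c\sqrt{r'd}\bigr)\leq s(d,r)\leq s_{\mathrm{ReLU}}(d,r)\leq\exp\bigl(C\sqrt{r'd}\bigr).
\]
In particular, both widths are $\exp(\Theta(\sqrt d))$ for the maximum and $\exp(\Theta(d))$ for the median.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The identity $\ord_r(x)=1-\ord_{d+1-r}(1-x_1,\ldots,1-x_d)$ reduces the claim to the case $r\leq(d+1)/2$. The first inequality then follows from Theorem~\ref{theo:main}, the second from Definition~\ref{def:ridge}, and the third from Proposition~\ref{prop:upper}.
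\end{proof}

\end{document}
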